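# THE EXACT STABILITY MODULUS OF THE DISINTEGRATION LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee showed that an equicontinuous family of measures is close to the disintegration of a prior $P$ along a map $\phi$ if it nearly reproduces $P$ and nearly lives on the fibres of $\phi$. We determine how close, for each individual problem. Suppose that $\phi$ is Lipschitz, that $\phi_*P$ is regular (for example Ahlfors regular), and that the conditional distributions have a concave modulus of continuity and are not almost all point masses. Among families with at most twice that modulus, the largest mean Wasserstein error at loss $\delta$ is then given, up to constant factors as $\delta\to0$, by an explicit formula in the concentration functions of the true conditional distributions. The upper bound needs no regularity of $\phi_*P$ beyond a finite-dimensional support, and its constant depends only on that dimension. For Lipschitz disintegrations, with $\phi_*P$ regular or absolutely continuous on $\mathbb R^k$, the rate $\sqrt\delta$ holds if and only if the diameter of the conditional support is integrable.

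## 1. Introduction

Let $X$ be a random variable with law $P$ on a metric space $\mathcal X$, let $Y=\phi(X)$ have law $\nu$ on a metric space $\mathcal Y$, and let $P_y$ be the conditional distribution of $X$ given $Y=y$. To approximate $\{P_y\}$ by a family $Q=\{Q_y\}$, Lee [Lee20] proposed to minimize

$$\mathcal L(Q)=W\big(P,\ \mathbb E_{y\sim\nu}Q_y\big)+\mathbb E_{y\sim\nu}\mathbb E_{x\sim Q_y}\,d(\phi(x),y), \tag{1.1}$$

where $W$ is the Wasserstein distance and we have given the two terms equal weight. The main theorem of that paper assumes that $\mathcal X$ is bounded, together with several continuity and volume conditions. It says that an equicontinuous $Q$ with small enough loss has $W(P_y,Q_y)$ small with high probability.

How small is small enough, and which features of $P$ and $\phi$ decide this? In Euclidean spaces, upper bounds follow from [BLPW24], notably an error $O(\sqrt{\mathcal L})$ for Lipschitz families on a compact set. We look for the true order of the error in a given problem.

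An informal calculation suggests the answer. Suppose that $P_y$ has modulus of continuity $\omega$ and that $Q_y$ is allowed the modulus $2\omega$. Exchanging mass $m$ between two fibres at distance $r$ costs about $mr$ in loss. If we take this mass from where some 1-Lipschitz function exceeds its mean by $s$, we create an error of about $ms$. When one unit of loss is priced at $\lambda$ units of error, the exchange pays for $s>\lambda r$. The total profit available is then $T_y(\lambda r)$, where

$$T_y(s)=\sup_{g\ 1\text{-Lipschitz}}\ \int\Big(g-\int g\,dP_y-s\Big)_+dP_y. \tag{1.2}$$

Continuity caps the profit at about $\omega(r)$. So the best scale $r_\lambda(y)$ should solve $T_y(\lambda r)=\omega(r)$, and the largest mean error $\mathcal E(\delta)$ at loss $\delta$ should be comparable to

$$F(\delta)=\inf_{\lambda>0}\Big\{\lambda\delta+\int\omega(r_\lambda(y))\,\nu(dy)\Big\}. \tag{1.3}$$

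Our main theorem (Theorem 3.7) proves that $\mathcal E(\delta)\asymp F(\delta)$ as $\delta\to0$, provided that $\phi$ is 1-Lipschitz, $\nu$ is regular, and the $P_y$ are not almost all point masses. The lower bound holds for the given $P$ and $\phi$, not merely for a worst case in some class. The prior needs only a first moment, and no uniform bound is imposed on the tails of $Q$.

For instance, the opening example of [Lee20] is $X\sim\mathcal N(0,I_n)$ and $\phi(x)=|x|$ with $n=2$. It is unbounded, so the theorem there does not cover it. For 2-Lipschitz families $Q$, every $n\ge2$ and $0<\delta\le1/2$, we obtain, with absolute constants,

$$\mathcal E(\delta)\asymp\delta^{1/2}\min\{n,\log(1/\delta)\}^{1/4}.$$

The second section fixes the definitions and shows that the qualitative theorem survives the removal of most of its hypotheses. The third section proves the main theorem. The fourth evaluates the formula in examples, and the last compares it with earlier work.

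## 2. Disintegration and the loss function

Throughout, $\mathcal X$ is a complete separable metric space and $\mathcal Y$ is a separable metric space, and both metrics are written $d$. The map $\phi:\mathcal X\to\mathcal Y$ is Borel, and $P$ is a probability measure on $\mathcal X$ with finite first moment. Let $\nu=\phi_*P$, let $S$ be its support, and let $B_y(\rho)$ denote the closed ball in $S$. We write $\mu(g)=\int g\,d\mu$.

**Definition 2.1.** A *family* is a measurable collection $Q=\{Q_y\}_{y\in S}$ of probability measures on $\mathcal X$ with finite first moments. Its mixture is $\bar Q=\int Q_y\,\nu(dy)$. A *disintegration* of $P$ is a family $\{P_y\}$ with mixture $P$ such that $P_y(\phi^{-1}(y))=1$ for $\nu$-almost every $y$.

A disintegration exists and is almost surely unique [CP97]. We fix one and put

$$\operatorname{err}(Q)=\int W(P_y,Q_y)\,\nu(dy).$$

For a signed measure $\sigma$ of total mass zero and finite first moment, let $\|\sigma\|$ be the supremum of $\sigma(g)$ over 1-Lipschitz $g$. We use the following facts [Vil09, Chapters 4–6].

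**Theorem 2.2.** *The probability measures on $\mathcal X$ with finite first moment form a separable metric space under $W$. Optimal couplings exist, $W(\mu,\mu')=\|\mu-\mu'\|$, and the supremum defining this norm is attained.*

**Proposition 2.3.** *Suppose that $\phi$ is continuous at $P$-almost every point, and let $G:\mathbb R_{>0}\to\mathbb R_{>0}$. Let $Q^n$ be families such that, for all $n$ and $\epsilon>0$, $d(y,z)<G(\epsilon)$ implies $W(Q^n_y,Q^n_z)\le\epsilon$. If $\mathcal L(Q^n)\to0$, then $\operatorname{err}(Q^n)\to0$.*

*Proof of Proposition 2.3.* By gluing couplings, take $X\sim P$ and $(Y_n,X_n)\sim\nu(dy)Q^n_y(dx)$ with $\mathbb E\,d(X,X_n)=W(P,\bar Q^n)$. Then $\phi(X_n)\to Y=\phi(X)$ in probability. The second term of the loss now gives $Y_n\to Y$ in probability.

Fix $\epsilon>0$. Partition $S$ into countably many Borel sets $A_i$ of diameter less than $G(\epsilon)$, on each of which $W(P_y,P_z)\le\epsilon$. Let $i(y)$ be the index of the set containing $y$. Both $Y_n$ and $Y$ have law $\nu$, so for bounded Lipschitz $u$,

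$$\mathbb E|\mathbf 1_{A_i}(Y_n)-\mathbf 1_{A_i}(Y)|\le2\|\mathbf 1_{A_i}-u\|_{L^1(\nu)}+\mathbb E|u(Y_n)-u(Y)|.$$

Such $u$ are dense in $L^1(\nu)$, so the left side tends to zero for each $i$. Hence $\mathbb P(i(Y_n)\ne i(Y))\to0$.

Fix $x_0\in\mathcal X$ and $y_i\in A_i$. Let $g^n_i$ attain $\|Q^n_{y_i}-P_{y_i}\|$ and vanish at $x_0$. Then

$$\begin{aligned}\operatorname{err}(Q^n)&\le4\epsilon+\mathbb E\big[g^n_{i(Y_n)}(X_n)-g^n_{i(Y)}(X)\big]\\&\le4\epsilon+\mathbb E\,d(X,X_n)+2\,\mathbb E\big[d(X,x_0)\mathbf 1_{i(Y_n)\ne i(Y)}\big],\end{aligned}$$

and the last two terms tend to zero. □

Two comments are in order.

- By Markov's inequality, this contains [Lee20, Theorem 3.6]. The three numbered conditions on $P_y$ and $\nu$ there are unnecessary. Boundedness becomes a first moment, and uniform continuity of $\phi$ becomes almost sure continuity. The proposition is a variant of a known compactness principle [Ede19], and our contribution is the quantitative theory that follows.
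- Some continuity of $\phi$ is needed. Let $P$ be uniform on $[0,1]$, and alter $\mathbf 1_{(1/2,1]}$ so that it equals $0$ and $1$ on two disjoint countable dense sets. Measures $Q_0,Q_1$ on these sets can both approach $P$. The loss then tends to $0$ while the error tends to $1/4$.

## 3. The modulus of the loss function

From now on we make two **standing assumptions**. The map $\phi$ is 1-Lipschitz, and

$$W(P_y,P_z)\le\omega(d(y,z))\qquad(y,z\in S),$$

where $\omega:[0,\infty)\to[0,\infty)$ is continuous, concave and strictly increasing, with $\omega(0)=0$. Any other Lipschitz constant of $\phi$ is absorbed by rescaling the metric of $\mathcal Y$, which changes the loss by at most a constant factor.

**Definition 3.1.** The *stability modulus* of the problem is

$$\mathcal E(\delta)=\sup\big\{\operatorname{err}(Q):\ \mathcal L(Q)\le\delta,\ \ W(Q_y,Q_z)\le2\omega(d(y,z))\text{ for all }y,z\in S\big\}.$$

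With $T_y$ as in (1.2) and $\lambda>0$, let $r_\lambda(y)\ge0$ be the solution of $T_y(\lambda r)=\omega(r)$. It exists and is unique by part (1) of the next lemma. Define $F$ by (1.3), and put

$$s_\lambda(y)=\lambda r_\lambda(y),\qquad K_\lambda(y)=\omega(r_\lambda(y))=\min_{r\ge0}\max\{\omega(r),T_y(\lambda r)\},$$

$$M_y=\iint d(x,x')\,P_y(dx)P_y(dx'),\qquad D_y=\operatorname{diam}\operatorname{supp}P_y\in[0,\infty].$$

Since $P$ has a first moment, $M_y$ is $\nu$-integrable. The main theorem rests on four lemmas.

**Lemma 3.2.** *For $y,z\in S$ the following hold.*

1. *$T_y$ is nonincreasing, is 1-Lipschitz and tends to $0$ at infinity. Moreover $K_\lambda(y)\le T_y(0)\le M_y/2$. Both $|T_y(s)-T_z(s)|$ and $|K_\lambda(y)-K_\lambda(z)|$ are at most $2\omega(d(y,z))$.*
2. *As $\lambda\uparrow\infty$, $K_\lambda(y)$ decreases to $0$, and $s_\lambda(y)$ increases to a limit $s_\infty(y)$ with $\max\{M_y,D_y/2\}\le s_\infty(y)\le D_y$. We have $s_\lambda(y)>0$ unless $P_y$ is a point mass.*
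3. *If $g$ is 1-Lipschitz and $P_y(g)\le-s\le0$, then $P_y(g_+)\le T_y(s)$.*
4. *If $g_1,\dots,g_N$ are 1-Lipschitz, then*
$$P_y\big(\max_ig_i\big)\le\max_iP_y(g_i)+2\lceil\log_2N\rceil\,T_y(0).$$

*Proof of Lemma 3.2.* Let $\ell(x)=\int d(x,x')P_y(dx')$. For 1-Lipschitz $g$ we have $g(x)-P_y(g)\le\ell(x)$, with equality for $g=-d(x,\cdot)$.

(1) Each integral in (1.2) is nonincreasing and 1-Lipschitz in $s$, and is at most $P_y((\ell-s)_+)$. At $s=0$ it equals $\frac12P_y(|g-P_y(g)|)\le M_y/2$. Replacing $P_y$ by $P_z$ changes the inner mean by at most $W(P_y,P_z)$, and then the outer integral by at most the same amount. The statements about $K_\lambda$ follow from its min–max form.

(2) We have $T_y(s)=0$ exactly when $s\ge s_\infty(y):=\sup_{\operatorname{supp}P_y}\ell$. The bounds on $s_\infty$ follow from $P_y(\ell)=M_y$, from $d(x,x')\le\ell(x)+\ell(x')$, and from $\ell\le D_y$ on the support. The solution $s_\lambda$ of $T_y(s)=\omega(s/\lambda)$ is nondecreasing in $\lambda$, is at most $s_\infty$, and is positive if $T_y(0)>0$. It eventually exceeds every $s$ with $T_y(s)>0$. Finally $K_\lambda=T_y(s_\lambda)$.

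(3) This holds because $g\le g-P_y(g)-s$.

(4) For $N=2$, integrate $\max_ig_i\le\max_iP_y(g_i)+\sum_i(g_i-P_y(g_i))_+$. A maximum of 1-Lipschitz functions is 1-Lipschitz, so the general case follows by repeatedly halving the index set. □

**Lemma 3.3.** *Let $f:S\times\mathcal X\to\mathbb R$ be $\Lambda$-Lipschitz in $y$ and 1-Lipschitz in $x$. If $\mathcal L(Q)<\infty$, then*

$$\int(Q_y-P_y)\big(f(y,\cdot)\big)\,\nu(dy)\le(1+\Lambda)\,\mathcal L(Q).$$

*Proof of Lemma 3.3.* Extend $f$ to $\mathcal Y\times\mathcal X$ by $\inf_{z\in S}\{f(z,x)+\Lambda d(y,z)\}$, which keeps both constants. The function $u(x)=f(\phi(x),x)$ is $(1+\Lambda)$-Lipschitz, and $|f(y,x)-u(x)|\le\Lambda d(\phi(x),y)$. So the left side is at most $(\bar Q-P)(u)+\Lambda\,\mathbb E_{y\sim\nu}\mathbb E_{x\sim Q_y}d(\phi(x),y)$. □

The other two lemmas carry out the exchange described in the introduction. We first name the geometric conditions that will be used.

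**Definition 3.4.**

1. $S$ has *dimension at most $k$* if, for $0<\rho\le t$, a ball of radius $t$ contains at most $(4t/\rho)^k$ points at mutual distances greater than $\rho$.
2. Let $\kappa\ge1$ and $0<R<\infty$. The measure $\nu$ is *$\kappa$-regular on a Borel set $U\subseteq S$ up to scale $R$* if, for $y\in U$ and $0<\rho\le R$, the ball $B_y(\rho/2)$ contains Borel sets $A_+,A_-$ with
$$d(A_+,A_-)\ge\rho/\kappa,\qquad\nu(A_\pm)\ge\nu(B_y(5\rho))/\kappa.$$
It is *$\kappa$-regular* if $\Delta=\operatorname{diam}S$ is positive and finite and this holds with $U=S$ and $R=\Delta$.
3. A *reparametrization with constant $\beta\ge1$* is a random element $\xi$ and a jointly measurable map $\Gamma$ such that $\Gamma(y,\xi)\sim P_y$ and $\mathbb E\,d(\Gamma(y,\xi),\Gamma(z,\xi))\le\beta\,\omega(d(y,z))$ for all $y,z\in S$.

Subsets of $\mathbb R^k$ have dimension at most $k$. Ahlfors regular measures, that is, those with $\nu(B_y(\rho))\asymp\rho^p$ for $\rho\le\Delta$ and some $p>0$, are $\kappa$-regular for some $\kappa$. A $\kappa$-regular measure is doubling, so the dimension of its support is bounded in terms of $\kappa$.

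The next lemma cuts a piece out of the tail of $P_y$ that varies continuously with $y$.

**Lemma 3.5.** *Let $y_0\in S$ satisfy $K=K_\lambda(y_0)>0$, and put $s=s_\lambda(y_0)$. Assume one of the following:*

- *(i) $s\ge M_{y_0}/2$, and $\gamma=12$;*
- *(ii) there is a reparametrization with constant $\beta$, and $\gamma=\beta+1$.*

*Then for every $0<a\le K/\gamma$ there are measures $0\le P'_y\le P_y$, measurable in $y$ and of mass $m_y$, such that $\sigma_y=P'_y-m_yP_y$ satisfies*

$$\|\sigma_{y_0}\|=a,\qquad s\,m_{y_0}\le a, \tag{3.1}$$

$$\|\sigma_y-\sigma_z\|+(s+K)|m_y-m_z|\le\gamma\,\omega(d(y,z))\quad\text{whenever }\omega(d(y,y_0))\le K. \tag{3.2}$$

*Proof of Lemma 3.5.* Write $N=\|\sigma_{y_0}\|$ and $m=m_{y_0}$. It suffices to obtain (3.2) and $N\ge\max\{K/\gamma,sm\}$, because we can then multiply every $P'_y$ by $a/N\le1$. Since $T_{y_0}(s)=K$, there is a 1-Lipschitz $g$ with $P_{y_0}(g)=0$ and $P_{y_0}((g-s)_+)\ge K/2$.

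In case (ii), let $P'_y$ be the law of $\Gamma(y,\xi)$ restricted to the event $\{g(\Gamma(y_0,\xi))>s\}$. The mass $m_y$ is constant, and (3.2) follows from the definition of a reparametrization. Also $N\ge P'_{y_0}(g)\ge\max\{K/2,sm\}$.

In case (i), put $M=M_{y_0}$ and choose $x_0$ with $P_{y_0}(d(\cdot,x_0))\le M$. Define

$$q(x)=s+M+d(x,x_0),\qquad w=(g-s)_+/q,\qquad P'_y=wP_y.$$

Since $g\le M+d(\cdot,x_0)$, we have $0\le w\le1$. Testing $\sigma_{y_0}$ against $g$ and against $d(\cdot,x_0)$ gives

$$N\ge sm,\qquad N\ge P_{y_0}\big(w\,d(\cdot,x_0)\big)-mM.$$

As $M\le2s$, it follows that

$$K/2\le P_{y_0}(wq)\le m(s+2M)+N\le6N.$$

It remains to check (3.2). Both $wq$ and $q$ are 1-Lipschitz and $w\le1$, so $|w(x)-w(x')|\le2d(x,x')/q(x)$. With $\eta=\omega(d(y,z))$, this gives $|m_y-m_z|\le2\eta/(s+M)$. Let $f$ be 1-Lipschitz with $f(x_0)=0$. Then $|f|\le q$, so $wf$ is 3-Lipschitz. Also $|P_y(f)|\le M+K\le3M/2$. Hence

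$$(\sigma_y-\sigma_z)(f)=(P_y-P_z)(wf)-(m_y-m_z)P_y(f)-m_z(P_y-P_z)(f)\le7\eta.$$

The left side of (3.2) is therefore at most $9\eta$. □

**Lemma 3.6.** *Let $\nu$ be $\kappa$-regular on $U$ up to scale $R$, and let $\lambda,\delta>0$. Put $V=\{y\in U:s_\lambda(y)\ge M_y/2\}$ and $\gamma=12$. If there is a reparametrization with constant $\beta$, one may instead put $V=U$ and $\gamma=\beta+1$. Then*

$$\mathcal E(\delta)\ge c\,\min\Big\{\lambda\delta,\ \int_V\min\{K_\lambda,\omega(R)\}\,d\nu\Big\},$$

*where $c>0$ depends only on $\kappa$ and $\gamma$.*

*Proof of Lemma 3.6.* We may assume that the integral is positive. Put $a(y)=\min\{K_\lambda(y),\omega(R)\}/\gamma$. Since $\gamma\ge2$, we have $|a(y)-a(z)|\le\omega(d(y,z))$. For $y\in V$ with $a(y)>0$, define $\rho(y)$ by

$$\omega(\rho(y))=a(y)/(8\gamma).$$

Then $0<\rho(y)\le\min\{R,r_\lambda(y)\}$. By the Vitali covering lemma [Hei01, Theorem 1.2], there are countably many disjoint balls $B_{y_i}(\rho_i)$, with $\rho_i=\rho(y_i)$, whose fivefold enlargements cover $V\cap\{a>0\}$. Put $a_i=a(y_i)$. On $B_{y_i}(5\rho_i)$ we have $a\le a_i+5\omega(\rho_i)\le2a_i$, so

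$$\int_Va\,d\nu\le2\sum_ia_i\,\nu(B_{y_i}(5\rho_i)). \tag{3.3}$$

*The exchange in one ball.* Fix one of the balls $B=B_{y_0}(\rho)$, and write $a=a(y_0)$ and $s=s_\lambda(y_0)$. Take $P'_y,m_y,\sigma_y$ from Lemma 3.5. For $y,z\in B$,

$$\|\sigma_y-\sigma_{y_0}\|\le a/8,\qquad m_y\le2a/s,\qquad\|P_y-P_z\|\le a/8. \tag{3.4}$$

With $A_\pm$ as in Definition 3.4, let $u_\pm=(1-2\kappa\,d(\cdot,A_\pm)/\rho)_+$. These functions are positive on disjoint subsets of $B$. Put

$$b=\min\{\nu(u_+),\nu(u_-)\}\ge\nu(B_{y_0}(5\rho))/\kappa,\qquad v_\pm=\frac{b\,u_\pm}{\nu(u_\pm)},\qquad\nu_\pm=\frac{v_\pm\,\nu}{b}.$$

Then $v_\pm$ takes values in $[0,1]$ and is $(2\kappa/\rho)$-Lipschitz, and $\nu_\pm$ is a probability measure. Define

$$\mu_+=\int P_z\,\nu_+(dz),\qquad\mu_-=\int P'_z\,\nu_-(dz),\qquad\bar m=\int m_z\,\nu_-(dz),$$

$$h^+_y=\mu_--\bar mP_y,\qquad h^-_y=m_y\mu_+-P'_y,\qquad h_y=v_+(y)h^+_y+v_-(y)h^-_y.$$

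The perturbation $h$ has four properties.

(1) *Mass balance.* Each $P_y+h_y$ is a probability measure, and
$$\int h_y\,\nu(dy)=b(\mu_--\bar m\mu_+)+b(\bar m\mu_+-\mu_-)=0.$$

(2) *Size.* We can write
$$h^+_y=\int\big[\sigma_z+m_z(P_z-P_y)\big]\nu_-(dz),\qquad h^-_y=-\sigma_y+m_y(\mu_+-P_y).$$
By (3.1) and (3.4), $3a/4\le\|h^\pm_y\|\le5a/4$ on $B$. Hence $\int\|h_y\|\,\nu(dy)\ge ab$.

(3) *Continuity.* The same expressions, with (3.2) and $a\le K_\lambda(y_0)$, give $\|h^\pm_y-h^\pm_z\|\le(\gamma+1)\omega(d(y,z))$ on $B$. Concavity gives $\omega(\rho)\min\{1,t/\rho\}\le\omega(t)$. So for all $y,z\in S$, with $t=d(y,z)$,
$$\|v_\pm(y)h^\pm_y-v_\pm(z)h^\pm_z\|\le\tfrac{5a}4\min\{1,2\kappa t/\rho\}+(\gamma+1)\omega(t)\le22\kappa\gamma\,\omega(t).$$

(4) *Cost.* We have $h_y\le v_+(y)\mu_-+v_-(y)m_y\mu_+$, and both $\mu_\pm$ are concentrated on $\phi^{-1}(B)$. Since $\rho\le s/\lambda$,
$$\iint d(\phi(x),y)\,h_y(dx)\,\nu(dy)\le2b\bar m\cdot2\rho\le8ab/\lambda.$$

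*Summing over the balls.* Let $h^i$ and $b_i$ belong to the $i$-th ball, and let $J=\sum_ia_ib_i$. This is finite because $\sum_ib_i\le1$, and (3.3) gives $J\ge\frac1{2\kappa}\int_Va\,d\nu$. Put

$$Q_y=P_y+\tau\sum_ih^i_y,\qquad\tau=\min\Big\{\frac1{44\kappa\gamma},\frac{\lambda\delta}{8J}\Big\}.$$

At each $y$, at most one of all the bump functions $v_\pm$ is nonzero. So (3) shows that $Q$ has modulus $2\omega$. By (1), $Q$ is a family with $\bar Q=P$. By (4), $\mathcal L(Q)\le8\tau J/\lambda\le\delta$. By (2),

$$\operatorname{err}(Q)\ge\tau J=\min\{J/(44\kappa\gamma),\ \lambda\delta/8\}.\qquad\square$$

We can now state the main result.

**Theorem 3.7.** *Let $P$ have a finite first moment, let $\phi$ be 1-Lipschitz, and let $y\mapsto P_y$ have modulus $\omega$ as in the standing assumptions.*

1. *If $S$ has dimension at most $k$, then for all $\delta>0$,*
$$\mathcal E(\delta)\le C_k\big(F(\delta)+\omega(\delta)+\delta\big).$$
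2. *Suppose that $\nu$ is $\kappa$-regular and that the $P_y$ are not almost all point masses. Then $\mathcal E(\delta)\ge c_\kappa F(\delta)$ for all sufficiently small $\delta$, and $\omega(\delta)+\delta=O(F(\delta))$. Consequently*
$$\mathcal E(\delta)\asymp F(\delta)\qquad(\delta\to0).$$
*If $\omega(t)=Lt^\alpha$ with $0<\alpha\le1$, both constants in this comparison can be taken to depend only on $\kappa$.*
3. *If $\nu$ is $\kappa$-regular and there is a reparametrization with constant $\beta$, then for all $\delta>0$,*
$$\mathcal E(\delta)\ge c_{\kappa,\beta}\min\{F(\delta),\omega(\Delta)\}.$$

*The positive constants $C_k$, $c_\kappa$ and $c_{\kappa,\beta}$ depend only on their subscripts.*

*Proof of Theorem 3.7.* **Part (1).** Here $C$ denotes constants depending only on $k$. Let $Q$ be admissible in Definition 3.1. We will show that whenever $\lambda\delta\ge\omega(\delta)$,

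$$\operatorname{err}(Q)\le12\,\nu(K_\lambda)+12\,\omega(\delta)+(2+C\lambda)\delta. \tag{3.5}$$

This suffices, because replacing an arbitrary $\lambda$ by $\max\{\lambda,\omega(\delta)/\delta\}$ does not increase $K_\lambda$ and adds at most $\omega(\delta)$ to $\lambda\delta$. By concavity, we now have $\omega(t)\le\lambda t$ for $t\ge\delta$.

*A variable scale.* Let

$$r(y)=\inf_{z\in S}\big\{\max\{\delta,r_\lambda(z)\}+d(y,z)\big\}.$$

This function is 1-Lipschitz and at least $\delta$, and $\omega(r(y))\le\omega(\delta)+K_\lambda(y)$. If $t$ is the quantity in braces for some $z$, then $T_y(\lambda t)\le T_z(\lambda t)+2\omega(t)\le3\omega(t)$. Passing to the infimum, and using that $T_y$ is 1-Lipschitz, we get

$$T_y(\lambda r(y))\le3\omega(r(y)),\qquad T_y(0)\le4\lambda r(y). \tag{3.6}$$

Choose a maximal set of points $y_i\in S$ with $d(y_i,y_j)>\min\{r_i,r_j\}/8$ for $i\ne j$, where $r_i=r(y_i)$. Put

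$$\psi_i=(1-4d(\cdot,y_i)/r_i)_+,\qquad\chi_i=\psi_i\Big/\sum_j\psi_j.$$

Maximality gives $\sum_j\psi_j\ge1/2$. If $\psi_i(y)>0$, then $\frac45r(y)\le r_i\le\frac43r(y)$ and $d(y,y_i)\le r(y)/3$. So there are at most $14^k$ such indices for each $y$. We claim that

$$\sum_ir_i\,|\chi_i(y)-\chi_i(z)|\le C\,d(y,z). \tag{3.7}$$

If $d(y,z)\le r(y)/2$, at most $2\cdot14^k$ indices contribute, each with $r_i$ comparable to $r(y)$. The claim then follows from $\sum_i|\chi_i(y)-\chi_i(z)|\le4\sum_i|\psi_i(y)-\psi_i(z)|$. Otherwise the sum in (3.7) is at most $\frac43(r(y)+r(z))\le7d(y,z)$.

*One function that dominates all tails.* Choose 1-Lipschitz $g_i$ with $P_{y_i}(g_i)=0$ and $Q_{y_i}(g_i)=W(P_{y_i},Q_{y_i})$. With $A=160k+44$, let

$$H_y(x)=\sup_i\big\{g_i(x)-A\lambda\,(r_i+d(y,y_i))\big\}.$$

We claim that for every $y\in S$,

$$P_y(H_y)\le-\lambda r(y). \tag{3.8}$$

Fix $y$, and put $t_i=r_i+d(y,y_i)\ge r(y)$. For $j\ge0$, write $t=2^{j+1}r(y)$ and let $I_j=\{i:t/2\le t_i<t\}$. We ignore those $j$ for which $I_j$ is empty. The points indexed by $I_j$ lie in $B_y(t)$ and are more than $\delta/8$ apart, so $I_j$ is finite. Let $z$ be one of these points at which $r$ is smallest, and put $\rho=r(z)\le t$. Then

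$$|I_j|\le(32t/\rho)^k,\qquad T_z(0)\le4\lambda\rho,\qquad P_z(g_i)\le\omega(2t)\le2\lambda t\quad(i\in I_j).$$

Apply Lemma 3.2(4) under $P_z$, and then pass to $P_y$ at a cost of at most $\omega(t)\le\lambda t$. Since $\log_2(32u)\le5u$ for $u\ge1$,

$$P_y\Big(\max_{i\in I_j}g_i\Big)\le3\lambda t+8\lambda\rho\big\lceil k\log_2(32t/\rho)\big\rceil\le(40k+11)\lambda t=A\lambda t/4.$$

Therefore $G_j=\max_{i\in I_j}(g_i-A\lambda t_i)$ satisfies $P_y(G_j)\le-A\lambda t/4\le-9\cdot2^j\lambda r(y)$. Now split off $G_0,G_1,\dots$ one at a time, using Lemma 3.2(4) with $N=2$. By (3.6),

$$P_y\Big(\max_{j\le n}G_j\Big)\le\max_{j\le n}\big\{P_y(G_j)+2(j+1)T_y(0)\big\}\le\max_{j\le n}\big\{8(j+1)-9\cdot2^j\big\}\lambda r(y)\le-\lambda r(y).$$

Monotone convergence gives (3.8). In particular $H_y$ is finite somewhere. It is therefore finite everywhere, 1-Lipschitz in $x$ and $A\lambda$-Lipschitz in $y$. By Lemma 3.2(3) and (3.6),

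$$P_y\big((H_y)_+\big)\le3\omega(r(y)). \tag{3.9}$$

*The test function.* Let $\bar g_i$ be $g_i$ truncated to $[-\theta_i,\theta_i]$, where $\theta_i=2A\lambda r_i$. Suppose that $\chi_i(y)>0$. Then $g_i-\theta_i\le H_y$, so

$$\bar g_i-(-g_i-\theta_i)_+\le g_i\le\bar g_i+(H_y)_+.$$

Also $P_y(-g_i-\theta_i)\le\omega(r(y))-\theta_i\le-\lambda r(y)$, so that $P_y((-g_i-\theta_i)_+)\le3\omega(r(y))$. These bounds, (3.9) and the continuity of both families give

$$\begin{aligned}W(P_y,Q_y)&\le(Q_y-P_y)(g_i)+6\omega(r(y))\\&\le(Q_y-P_y)\big(\bar g_i+(H_y)_+\big)+12\,\omega(r(y)).\end{aligned}$$

Average this with the weights $\chi_i(y)$ and integrate in $y$. By (3.7), the function

$$f(y,x)=\sum_i\chi_i(y)\bar g_i(x)+(H_y(x))_+$$

is $C\lambda$-Lipschitz in $y$, and it is 2-Lipschitz in $x$. Lemma 3.3 applied to $f/2$ yields (3.5).

**Part (2).** Let $p=\int\min\{1,s_1(y)\}\,\nu(dy)$, which is positive by Lemma 3.2(2). For $\lambda\ge1$ we have $s_\lambda\ge s_1$, so concavity gives

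$$\nu(K_\lambda)=\int\omega(s_\lambda/\lambda)\,d\nu\ge p\,\omega(1/\lambda). \tag{3.10}$$

Since $\nu(K_\lambda)$ is nonincreasing in $\lambda$, it follows that $F(\delta)\ge\min\{\lambda\delta,\,p\,\omega(1/\lambda)\}$ for every $\lambda\ge1$. We use three choices of $\lambda$.

- Fixed, arbitrarily large $\lambda$ shows that $F(\delta)/\delta\to\infty$.
- The choice $\lambda=1/\delta$ shows that $\omega(\delta)=O(F(\delta))$.
- If $\omega(t)=Lt^\alpha$, the choice $\lambda=\delta^{-1/(1+\alpha)}$ shows that $\omega(\delta)=o(F(\delta))$.

With part (1), this proves the upper estimates.

For the lower estimate, apply Lemma 3.6 with $U=S$ and $R=\Delta$. By Lemma 3.2(2), $S\setminus V$ decreases to the empty set as $\lambda\to\infty$. On this set,

$$K_\lambda(y)\le\omega(M_y/\lambda)\le(1+M_y)\,\omega(1/\lambda).$$

Dominated convergence and (3.10) give $\int_{S\setminus V}K_\lambda\,d\nu\le\nu(K_\lambda)/2$ for large $\lambda$. For large $\lambda$ we also have $K_\lambda\le\omega(\Delta)$ at one point, and hence $K_\lambda\le3\omega(\Delta)$ everywhere. So there is $\lambda_0$ such that

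$$\mathcal E(\delta)\ge c\,\min\{\lambda\delta,\ \nu(K_\lambda)/6\}\qquad(\lambda\ge\lambda_0,\ \delta>0).$$

Take $\lambda=F(\delta)/(2\delta)$, which exceeds $\lambda_0$ for small $\delta$. By the definition of $F$,

$$\lambda\delta=F(\delta)/2\le\nu(K_\lambda). \tag{3.11}$$

Thus $\mathcal E(\delta)\ge cF(\delta)/12$.

**Part (3).** We may assume that $F(\delta)>0$. Take the same $\lambda$, and use Lemma 3.6 with $V=S$ and $R=\Delta$. If $K_\lambda>\omega(\Delta)$ everywhere, the integral in that lemma equals $\omega(\Delta)$. Otherwise $K_\lambda\le3\omega(\Delta)$ everywhere, and the integral is at least $\nu(K_\lambda)/3$. Now (3.11) finishes the proof. □

A few notes on the scope of the theorem:

- The constant in part (1) involves neither the dimension nor the diameter of $\mathcal X$. We have not optimized its dependence on $k$.
- The families giving the lower bounds satisfy $\bar Q=P$ exactly. So a stronger penalty on the mixture in (1.1) cannot improve the rate.
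- If $\mathcal E(\delta)\le\epsilon_1\epsilon_2$, every admissible $Q$ has $W(P_y,Q_y)\le\epsilon_2$ with probability at least $1-\epsilon_1$, which is the form of the conclusion in [Lee20]. Our sharpness statements concern the mean error.
- How small $\delta$ must be in part (2) depends on the problem. Part (3) removes this dependence when a reparametrization exists.
- We do not claim that $\mathcal E\asymp F$ for every $\nu$. For irregular $\nu$, Lemma 3.6 gives a local lower bound, which is enough in the examples below.

## 4. Examples

We first decide exactly when an $\alpha$-Hölder disintegration has the rate $\delta^{\alpha/(1+\alpha)}$. In the Euclidean case no bound on the density of $\nu$ is required.

**Corollary 4.1.** *Under the standing assumptions, let $\omega(t)=Lt^\alpha$ with $0<\alpha\le1$. Suppose that $\nu$ is $\kappa$-regular, or that $\mathcal Y=\mathbb R^k$ and $\nu$ is absolutely continuous. Put $I=\int D_y^\alpha\,\nu(dy)\in[0,\infty]$. Then*

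$$c\,(LI)^{\frac1{1+\alpha}}\le\liminf_{\delta\to0}\frac{\mathcal E(\delta)}{\delta^{\alpha/(1+\alpha)}}\le\limsup_{\delta\to0}\frac{\mathcal E(\delta)}{\delta^{\alpha/(1+\alpha)}}\le C\,(LI)^{\frac1{1+\alpha}},$$

*where $c,C>0$ depend only on $\kappa$, respectively $k$. In particular, $\mathcal E(\delta)=O(\delta^{\alpha/(1+\alpha)})$ if and only if $I<\infty$. Likewise, $\mathcal E(\delta)=o(\delta^{\alpha/(1+\alpha)})$ if and only if almost all $P_y$ are point masses.*

*Proof of Corollary 4.1.* By Lemma 3.2(2), $\nu(K_\lambda)\le LI\lambda^{-\alpha}$. Hence $F(\delta)\le2(LI)^{1/(1+\alpha)}\delta^{\alpha/(1+\alpha)}$, and Theorem 3.7(1) gives the upper bound.

Let $\nu$ be $\kappa$-regular on $U$ up to scale $R$, and let $V$ be as in the first case of Lemma 3.6. As $\lambda\to\infty$,

$$\lambda^\alpha\mathbf 1_V\min\{K_\lambda,\omega(R)\}\ \uparrow\ \mathbf 1_ULs_\infty^\alpha\ \ge\ \tfrac12\mathbf 1_ULD_y^\alpha.$$

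If $0<I'<\int_UD_y^\alpha\,d\nu$, the integral in Lemma 3.6 is therefore at least $LI'\lambda^{-\alpha}/2$ for large $\lambda$. Taking $\lambda=(LI'/\delta)^{1/(1+\alpha)}$ gives the lower bound with $I'$ in place of $I$.

In the regular case, take $U=S$. In the absolutely continuous case, use the Euclidean balls of radius $\rho/8$ around $y\pm\rho e_1/4$, intersected with $S$, as the sets $A_\pm$. At every Lebesgue point of positive density, $\nu(A_\pm)/\nu(B_y(5\rho))\to40^{-k}$. Let $U_j$ be the set of $y\in S$ where both ratios are at least $40^{-k}/2$ for all $\rho\le1/j$. These sets are closed and increase to a set of full measure. Apply the above to each $U_j$, with $\kappa=2\cdot40^k$. □

In the remaining examples $\omega(t)=t$ and $0<\delta\le1/2$, and there is a reparametrization with $\beta=1$. When $T_y=T$ does not depend on $y$, substituting $s=\lambda r$ in the min–max form of $K_\lambda$ gives

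$$F(\delta)\asymp\inf_{s\ge0}\big\{T(s)+\sqrt{\delta s}\big\}. \tag{4.1}$$

In that case Lemma 3.6 and (3.11) give $\mathcal E(\delta)\ge c\,\nu(U)\min\{F(\delta),R\}$ whenever $\nu$ is regular on $U$ up to scale $R$.

**Example 4.2 (Gaussian prior, linear observation).** Let $P=\mathcal N(0,I_n)$, and let $\phi$ be the projection onto the first $k<n$ coordinates. Gaussian concentration [Led01] states that a 1-Lipschitz function exceeds its mean by $s$ with probability at most $e^{-s^2/2}$. Together with the test function $x_n$, it gives $ce^{-s^2}\le T(s)\le Ce^{-s^2/2}$. Taking for $U$ the unit ball and $R=1$, we obtain

$$\mathcal E(\delta)\asymp\delta^{1/2}\big(\log(1/\delta)\big)^{1/4},$$

with constants that depend on $k$ but not on $n$.

**Example 4.3 (Heavy tails).** Let $X=(Y,Z)$, where $Y$ is uniform on $[0,1]$ and $Z$ is independent of $Y$. Suppose that $\mathbb P(Z>t)=t^{-q}$ for $t\ge1$, where $q>1$. Then $T(s)\asymp(1+s)^{1-q}$, and (4.1) gives, with constants depending on $q$,

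$$\mathcal E(\delta)\asymp\delta^{(q-1)/(2q-1)}.$$

So every exponent in $(0,1/2)$ occurs for a Lipschitz disintegration.

**Example 4.4 (Gaussian prior, observed norm).** Let $P=\mathcal N(0,I_n)$ with $n\ge2$, and let $\phi(x)=|x|$. Then $P_y$ is the law of $y\xi$, with $\xi$ uniform on the unit sphere. Put $\ell=\min\{n,\log(1/\delta)\}$. We show that $\mathcal E(\delta)\asymp\delta^{1/2}\ell^{1/4}$ with absolute constants.

For the upper bound, put $\tau_y=y/\sqrt n$, which has mean at most $1$. By Lévy's inequality [Led01], a 1-Lipschitz function exceeds its $P_y$-mean by $s$ with probability at most $C\exp(-cs^2/\tau_y^2)$. Also $T_y(2y)=0$. Hence $T_y(C_1\tau_y\sqrt\ell)\le C\tau_y\delta$ for an absolute constant $C_1$, and

$$K_\lambda(y)\le C\tau_y\big(\sqrt\ell/\lambda+\delta\big).$$

Now use Theorem 3.7(1) with $\lambda=\delta^{-1/2}\ell^{1/4}$.

For the lower bound, take $U=[\sqrt n,\sqrt n+1]$ and $R=1/10$. Within distance $1/2$ of $U$, the density of $\nu$ lies between two positive absolute constants. So $\nu(U)\ge c$, and $\nu$ is regular on $U$ with an absolute $\kappa$. For $y\in U$, the density of $x_1$ under $P_y$ is comparable to $(1-t^2/y^2)^{(n-3)/2}$, which is at least $e^{-t^2}$ for $|t|\le\sqrt n/2$. With $s=\sqrt\ell/4$, this gives

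$$T_y(s)\ge ce^{-2s^2}\ge c\,\delta^{1/8}.$$

Take $\lambda=\sqrt{s/\delta}$. Then $\lambda\delta=\sqrt{\delta s}$, and $K_\lambda(y)\ge\min\{s/\lambda,T_y(s)\}\ge c\sqrt{\delta s}$ on $U$. Lemma 3.6 gives the claim.

Examples 4.2 and 4.4 have the same prior. For fixed $n$, the logarithm persists in the first and disappears in the second. Thus the tails of $P$ alone do not determine the rate.

## 5. Related works

The loss (1.1) and the qualitative stability theorem are due to Lee [Lee20]. The notion of conditioning is that of Chang and Pollard [CP97].

When $\phi$ is 1-Lipschitz, $\mathcal L(Q)$ is within a factor of 2 of the Wasserstein distance between the joint laws $\nu(dy)P_y(dx)$ and $\nu(dy)Q_y(dx)$ in the sum metric. Our question is therefore related to the comparison of adapted and ordinary Wasserstein distances. Eder [Ede19] characterized compactness in the adapted topology by an averaged modulus of continuity, which is the principle behind Proposition 2.3.

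The closest quantitative work is that of Blanchet, Larsson, Park and Wiesel [BLPW24]. In Euclidean spaces they bound the adapted distance in terms of the ordinary distance, Eder's modulus, and the tails of both measures. This gives the square-root rate for Lipschitz kernels on compact sets. The idea of balancing a smoothing scale against a truncation level is theirs. Acciaio, Hou and Pammer [AHP25] obtain better exponents when both measures have Sobolev densities, and show that these are optimal over that class. Both papers treat several time steps and unequal conditioning marginals, which we do not.

For the disintegration problem, Theorem 3.7 goes further in two ways. Its upper bound holds on any complete separable $\mathcal X$, and replaces the global tails of both measures by the concentration of each true conditional. It also has a matching lower bound in each fixed problem satisfying the hypotheses of part (2). We know of no earlier result of this second kind.

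The gap between joint and conditional errors in generative models is studied in [CHW23] for the Wasserstein distance and in [MHST26] for kernel discrepancies. Altekrüger, Hagemann and Steidl [AHS23] turn bounds on the mean error, such as ours, into bounds at a single observation, under assumptions on the density of $\nu$.

Several of our tools are classical: Whitney-type partitions of unity, McShane's extension formula and the Vitali lemma (see [Hei01]), and concentration of measure [Led01]. Lemma 3.2(4) is an elementary halving argument, for which we claim no novelty.
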